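\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Prop}[theorem]{Proposition}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Shifted systems without inner solves and the cost of\\
applying the geometric mean of two matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computation of $(A\#B)v$, the geometric mean of two positive definite
matrices times a vector, is considered in exact arithmetic when only
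matrix-vector products with $A$ and $B$ are available. Let $\kappa\ge2$ and
$\gamma\ge 2$ bound the ratio of the extreme eigenvalues of $A$ and of
$A^{-1}B$, respectively, let $\eps$ be the relative accuracy and
$L=\log(1/\eps)$. For $\eps$ below a fixed negative power of $\kappa\gamma$, it
is shown that the worst-case number of products needed has exact order
$\sqrt\kappa\,(\sqrt\gamma\,L+L^2\log\gamma)$, even for randomized algorithms.
The standard bound for the existing methods is $O(\sqrt{\kappa\gamma}\,L^2)$.
When $\log(\kappa\gamma)\ll L\ll\sqrt\gamma/\log\gamma$, the optimal number of
steps, each with one product by $A$ and one by $B$, is asymptotic to
$\frac12\sqrt{\kappa\gamma}\,L$, which is the conjugate gradient bound for a
single linear system with $B$. The main tool is a new explicit recurrence that
solves several positively shifted systems of a semidefinite pencil at once,
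with no inner solves. The upper bound holds for all Kubo--Ando means, and a
similar one is obtained for the exponential of a semidefinite pencil.
\end{abstract}

\section{Introduction}\label{sec:intro}

The geometric mean of two Hermitian positive definite matrices is
$A\#B=A(A^{-1}B)^{1/2}$. It is usually dense even if $A$ and $B$ are sparse,
so in large problems one looks only for its product with a vector $v$. A typical
case is that of the discrete fractional Sobolev norms \cite{al}, where $A$ is a
well-conditioned mass matrix and $B$ is an ill-conditioned stiffness matrix.
Iannazzo \cite{ian} classified the algorithms for the full matrix $A\#B$ by
means of rational approximations of $z^{-1/2}$, and left the study of $(A\#B)v$
as an open problem.

If $A=I$, then the vector $B^{1/2}v$ costs about as many products as one
linear system with $B$. One way to see this is to write the square root as an
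integral of resolvents and to observe that all the matrices $B+\sigma I$ have
the same Krylov spaces, so that one iteration solves all the shifted systems
\cite{jeg}. The matrices $B+\sigma A$ do not have the same Krylov spaces. The
usual remedy is to multiply by the inverse of $A$ \cite{shzf}, or of another
member of the pencil \cite{sbk}, which requires an inner solve at each step.
We show that, for a well-conditioned $A$ and a sufficiently ill-conditioned
pencil, these inner solves can be removed with almost no loss in the rate of
convergence.

To state the results, we call the pair $(A,B)$ \emph{admissible} for the
parameters $\kappa,\gamma\ge2$ if
\begin{equation}\label{eq:class}
  I\le A\le\kappa I,\qquad A\le B\le\gamma A ,
\end{equation}
in the positive semidefinite order. Since
$(sA)\#(tB)=\sqrt{st}\,(A\#B)$ for $s,t>0$, every pair can be brought to this
form once intervals containing the eigenvalues of $A$ and $A^{-1}B$ are known.
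A \emph{query} is the choice of a vector $u$, in return for which one gets $Au$
and $Bu$. An algorithm knows $v,\kappa,\gamma,\eps$ and accesses the matrices
only by queries. It may be adaptive and randomized, it works in exact arithmetic,
and its other operations are not counted. We denote by $Q(\kappa,\gamma,\eps)$
the least $q$ for which some algorithm makes at most $q$ queries and, for every
admissible pair of any size and every $v$, returns with probability at least
$2/3$ a vector $y$ such that
\[
  \|y-(A\#B)v\|\le\eps\,\|(A\#B)v\| .
\]
Throughout the paper $L=\log(1/\eps)$.

The existing methods are the Lanczos process for the pencil \cite{al}, quadrature
formulae \cite{hht,ian,fi} and rational Krylov methods \cite{cas,fi}; see also
the survey \cite{survey}. For small $\eps$, the Lanczos process takes
$O(\sqrt\gamma\,L)$ steps, each with a solve with $A$ that costs
$O(\sqrt\kappa\,L)$ queries. A good quadrature formula has far fewer nodes, but
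a number of them of order $L$ lead to systems that are about as ill conditioned as $B$.
In both cases the standard estimates give $O(\sqrt{\kappa\gamma}\,L^2)$ queries,
and we know of no better bound in the literature. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for $\kappa,\gamma\ge2$ and
$L\ge c_0\log(\kappa\gamma)$,
\begin{equation}\label{eq:main}
  Q(\kappa,\gamma,\eps)=
  \Theta\bigl(\sqrt{\kappa\gamma}\,L+\sqrt\kappa\,L^2\log\gamma\bigr).
\end{equation}
If the parameters vary in such a way that $\log(\kappa\gamma)=o(L)$ and
$L\log\gamma=o(\sqrt\gamma)$, then
\begin{equation}\label{eq:sharp}
  Q(\kappa,\gamma,\eps)=\bigl(\tfrac12+o(1)\bigr)\sqrt{\kappa\gamma}\,L .
\end{equation}
The upper bounds are attained by a deterministic algorithm.
\end{theorem}

The condition number of $B$ can be as large as $\kappa\gamma$, so the
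right-hand side of \eqref{eq:sharp} is the classical number of conjugate gradient
steps for $Bx=v$. In this range the geometric mean costs as many queries as one
linear system, and a factor of order $L$ is gained over the standard bound.
The second term of \eqref{eq:main} shows where the gain must stop.

The upper bound rests on Theorem \ref{thm:shift}, which does not involve means.
If $I\le A\le\kappa I$ and $0\le C\le\beta I$, it solves $k$ systems
$(C+\sigma_iA)x=v$ with shifts in $[\sigma,4\sigma]$ in
$O((\sqrt{\beta/\sigma}+k\sqrt\kappa)L)$ queries. Thus the number of
systems does not multiply the term due to the ill-conditioned matrix.

Some of our ingredients are classical. The view of an accelerated iteration as a
discretized wave equation goes back to Frankel \cite{fra}, and we prove stability
by means of the positive real functions of network theory \cite{bru}.
Replacing an inner solve by auxiliary dynamics is reminiscent of the method of Car
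and Parrinello \cite{cp}. Here, however, the auxiliary dynamics introduces no
error in the limit. Lower bounds for problems with one matrix are proved in
\cite{ny,chewi,dem,cemmu} by a reduction to Krylov methods, and Lemma
\ref{lem:krylov} adapts their rotation argument to two matrices.

The paper is organized as follows. In Section \ref{sec:shift} we construct and
analyze the iteration for shifted systems. In Section \ref{sec:mean} we apply it
to matrix means. In Section \ref{sec:lower} we prove the lower bounds and Theorem
\ref{thm:main}. Section \ref{sec:appl} contains two applications and Section
\ref{sec:concl} some concluding remarks.

We use the Euclidean vector norm and the spectral matrix norm, and we write
$\re Y=(Y+Y^*)/2$. All the constants implied by $O$, $\Omega$ and $\Theta$ are
absolute. We need two inequalities for a complex polynomial $P$ of degree at most
$d$ (see \cite{be}). Markov's inequality states that
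$\max|P'|\le(2d^2/\ell)\max|P|$ on an interval of length $\ell$. It implies that
$\max|P|$ is at most twice the maximum over $2d^2+1$ equally spaced points,
endpoints included. Bernstein's inequality states that
\begin{equation}\label{eq:bern}
  |P(0)|\le\Bigl(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)^{d}
  \max_{[1,\kappa]}|P| .
\end{equation}

\section{An iteration for the shifted systems of a pencil}\label{sec:shift}

In this section $A$ and $C$ are Hermitian matrices with
\begin{equation}\label{eq:AC}
  I\le A\le\kappa I,\qquad 0\le C\le\beta I,
\end{equation}
and we look for the vectors $(C+\sigma_iA)^{-1}v$, where
$\sigma_1,\ldots,\sigma_k$ are positive and not necessarily distinct.

\subsection{Iterations and generating functions}

Let $a(z)=\sum a_lz^l$, $c(z)=\sum c_lz^l$ and $e(z)=\sum e_lz^l$ be analytic for
$|z|<1$, with $a_0=c_0=0$ and $e_0>0$, and set $W(z)=a(z)A+c(z)C+e(z)I$.
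The Taylor coefficients of $W(z)^{-1}v=\sum x_jz^j$ satisfy
\begin{equation}\label{eq:rec}
  x_0=\frac v{e_0},\qquad
  x_j=-\frac1{e_0}\sum_{l=1}^{j}(a_lA+c_lC+e_lI)\,x_{j-l},\quad j=1,2,\ldots
\end{equation}
The recurrence is explicit, and the only new products required by $x_j$ are
$Ax_{j-1}$ and $Cx_{j-1}$. If $e(z_i)=0$, then $\sum x_jz_i^j$ solves a system
with the matrix $a(z_i)A+c(z_i)C$, provided that the series converges. Thus one
sequence solves a shifted system for each zero of $e$. Convergence will follow
from the matrix form of Carath\'eodory's coefficient bound.

\begin{lemma}\label{lem:cara}
If $\re W(z)$ is positive definite for $|z|<1$, then $\|x_j\|\le2\|v\|/e_0$ for
every $j$, and $\sum x_jz^j=W(z)^{-1}v$ for $|z|<1$.
\end{lemma}
\begin{proof}
The function $X(z)=W(z)^{-1}=\sum X_jz^j$ is analytic in the disc, with
$X_0=I/e_0$ and $\re X=X(\re W)X^*\ge0$. For $j\ge1$ and $0<r<1$,
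\[
  r^jX_j=\frac1\pi\int_0^{2\pi}\re X(re^{\iu t})\,e^{-\iu jt}\,dt,
  \qquad
  2X_0=\frac1\pi\int_0^{2\pi}\re X(re^{\iu t})\,dt .
\]
The Cauchy--Schwarz inequality gives $r^j|w^*X_ju|\le2/e_0$ for all unit vectors
$u,w$. Let $r$ tend to $1$.
\end{proof}

\subsection{The choice of the coefficients}

It is convenient to pass from the disc to the half-plane $\re p>0$ by
\begin{equation}\label{eq:cayley}
  z=\frac{1-hp}{1+hp},
\end{equation}
where $h>0$ plays the role of a time step, and to write $W(z)=Y(p)$. The
recurrence is explicit if the coefficients of $A$ and $C$ vanish at $p=1/h$.

For $A=I$ one can take $Y(p)=(1-h^2p^2)C/p+pI$, which corresponds to the leapfrog scheme for
$\ddot x+Cx=0$. Replacing $pI$ by $pA$ gives the right shifted systems but an
implicit scheme. We use instead a mass term which is proportional to $A$ at
low frequencies and to $I$ at high frequencies, with some dissipation in between.
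The dissipation leaves room to multiply the coefficient of $I$ by a Blaschke
product, whose zeros select the shifts.

Fix $\delta\in(0,1]$, set $\omega_0=\delta/(2+2\delta)$, so that
$\delta/4\le\omega_0\le1/4$, and define
\[
  \alpha(p)=\frac{(1+\delta)\,p}{(1+p)^2},\qquad
  g(p)=\frac{p^3\,(p+2+\delta/2)}{(p+\omega_0)(1+p)^2}.
\]
From $(p+\delta/2)(1+p)^2-(1+\delta)(p+\omega_0)=p^2(p+2+\delta/2)$ we get
\begin{equation}\label{eq:sum}
  \alpha(p)+g(p)=\frac{p\,(p+\delta/2)}{p+\omega_0}
  =p+\frac{\delta\omega_0\,p}{p+\omega_0}.
\end{equation}
Next we define $\tau,h>0$ and the numbers $s_i,p_i$ by
\begin{equation}\label{eq:par}
  s_i=\sqrt{\frac{\tau\sigma_i}{1+\delta}},\qquad
  \sum_{i=1}^ks_i=\frac{\delta^2}{21},\qquad
  p_i=\frac{s_i}{1-s_i},\qquad
  \frac1{h^2}=\tau\beta+3\kappa ,
\end{equation}
where the second equation determines $\tau$. Then
\begin{equation}\label{eq:pi}
  \sum_{i=1}^kp_i\le\frac{\delta^2}{20},\qquad
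  p_i\,\alpha(p_i)=\tau\sigma_i,\qquad h\le\frac1{\sqrt3}.
\end{equation}
Finally, we set
\begin{equation}\label{eq:Y}
  Y(p)=(1-h^2p^2)\Bigl(\frac\tau p\,C+\alpha(p)A\Bigr)+S(p)g(p)\,I,
  \qquad S(p)=\prod_{i=1}^k\frac{p-p_i}{p+p_i}.
\end{equation}
With $\chi(p)=(1-h^2p^2)\tau/p$, we have
\begin{equation}\label{eq:interp}
  Y(p_i)=\chi(p_i)\,(C+\sigma_iA),\qquad
  Y(1/h)=e_0I,\quad e_0=S(1/h)\,g(1/h).
\end{equation}

The following property is the heart of the method.

\begin{lemma}\label{lem:passive}
Under the assumptions \eqref{eq:AC}, the matrix $\re Y(p)$ is positive definite
for $\re p>0$. Moreover, $he_0\ge2/3$.
\end{lemma}
\begin{proof}
Let $u$ be a unit vector, $a=u^*Au\in[1,\kappa]$ and $c=u^*Cu\in[0,\beta]$.
Separating the poles at $0$ and at $\infty$, we write
\[
  u^*Y(p)u=\frac{\tau c}{p}+\la p+r(p),\qquad
  \la=1-h^2\bigl(\tau c+(1+\delta)a\bigr)\ge h^2\kappa>0 ,
\]
where $r$ is rational and bounded in the closed right half-plane. By the maximum
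principle it is enough to prove that $\re r(\iu\omega)\ge0$ for real
$\omega\ne0$.

Since $\re\alpha(\iu\omega)=2(1+\delta)\omega^2/(1+\omega^2)^2\ge0$ and $a\ge1$,
at the point $p=\iu\omega$ we have
\begin{equation}\label{eq:axis}
  \re r=(1+h^2\omega^2)\,a\re\alpha+\re(Sg)\ \ge\ \re(\alpha+g)-|S-1|\,|g| .
\end{equation}
By \eqref{eq:sum},
\[
  \re(\alpha+g)=\frac{\delta\omega_0\,\omega^2}{\omega^2+\omega_0^2}
  \ge\frac{\delta^2}4\,\frac{\omega^2}{\omega^2+\omega_0^2}.
\]
The factors of $S$ have modulus one, hence
\[
  |S-1|\le\sum_{i=1}^k\frac{2p_i}{|\iu\omega+p_i|}\le\frac{\delta^2}{10|\omega|},
\]
while
\[
  |g|=\frac{|\omega|^3}{\omega^2+\omega_0^2}\cdot
  \frac{|\iu\omega+\omega_0|\,|\iu\omega+2+\delta/2|}{1+\omega^2}
  \le\frac52\,\frac{|\omega|^3}{\omega^2+\omega_0^2}.
\]
These three estimates show that the right-hand side of \eqref{eq:axis} is
nonnegative.

For the last claim, $S(1/h)\ge1-2h\sum p_i\ge9/10$, and for $p=1/h\ge\sqrt3$,
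\[
  \frac{g(p)}p\ge\frac p{p+1/4}\Bigl(1-\frac1{(1+p)^2}\Bigr)\ge\frac34 .
\]
Thus $he_0\ge27/40>2/3$.
\end{proof}

\subsection{The algorithm and its convergence}

We collect the steps of the procedure.

\bigskip
\noindent\textbf{Algorithm 2.1 (Shifted systems of a pencil).}
Given $A,C$ satisfying \eqref{eq:AC}, a vector $v$, positive shifts
$\sigma_1,\ldots,\sigma_k$, $\delta\in(0,1]$ and a number of steps $N$.
\begin{enumerate}
\item Compute the parameters \eqref{eq:par} and $z_i=(1-hp_i)/(1+hp_i)$.
\item Let $a(z),c(z),e(z)$ be the coefficients of $A,C,I$ in \eqref{eq:Y}, as
functions of the variable \eqref{eq:cayley}, and compute $x_0,\ldots,x_N$ by
\eqref{eq:rec}.
\item Return $y_i=\chi(p_i)\sum_{j=0}^Nz_i^jx_j$, for $i=1,\ldots,k$.
\end{enumerate}

\begin{theorem}\label{thm:shift}
Let $I\le A\le\kappa I$ and $0\le C\le\beta I$. Algorithm 2.1 uses $N$ products
with $A$ and $N$ products with $C$, on the same vectors, and for $i=1,\ldots,k$,
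\[
  \|y_i-(C+\sigma_iA)^{-1}v\|\le
  \frac3{\sigma_i}\exp\Bigl(-\frac{2N\sqrt{\sigma_i}}{\nu}\Bigr)\|v\|,
\]
where
\[
  \nu=\sqrt{(1+\delta)\beta}+\frac{37\sqrt\kappa}{\delta^2}\sum_{j=1}^k\sqrt{\sigma_j}.
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:cara} and \ref{lem:passive} and by \eqref{eq:interp}, we have
$\|x_j\|\le3h\|v\|$ and $(C+\sigma_iA)^{-1}v=\chi(p_i)\sum_{j\ge0}z_i^jx_j$.
Since $0<\chi(p_i)\le\tau/p_i$ and $z_i/(1-z_i)\le1/(2hp_i)$, the error is at most
\[
  \frac{3\tau}{2p_i^2}\,z_i^N\|v\|\le\frac{3\tau}{2s_i^2}\,z_i^N\|v\|
  =\frac{3(1+\delta)}{2\sigma_i}\,z_i^N\|v\|\le\frac3{\sigma_i}\,z_i^N\|v\| .
\]
Moreover, $0<z_i\le\exp(-2hp_i)$, and \eqref{eq:par} gives
\begin{equation}\label{eq:rate}
  \frac{\sigma_i}{h^2p_i^2}\le\frac{\sigma_i}{h^2s_i^2}
  =(1+\delta)\beta+3\kappa\Bigl(\frac{21}{\delta^2}\sum_{j}\sqrt{\sigma_j}\Bigr)^2
  \le\nu^2 ,
\end{equation}
because $21\sqrt3<37$.
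\end{proof}

For fixed $\kappa$ and fixed shifts, we can let $\delta$ tend slowly to zero as
$\beta\to\infty$, getting $\nu=(1+o(1))\sqrt\beta$. Each system then converges at
the rate $(2+o(1))\sqrt{\sigma_i/\beta}$. This is the rate of the Chebyshev
iteration applied to that system alone, on the interval
$[\sigma_i,\beta+\kappa\sigma_i]$.

\begin{Rem}\label{rem:work}
The functions $a,c,e$ are rational, with a common denominator and with all degrees
at most $k+5$. Clearing the denominator turns \eqref{eq:rec} into a recurrence
with at most $k+6$ terms. Hence $O(k)$ vectors are stored, there are $O(k)$ vector
updates per step, as in the usual solvers for shifted systems, and no inner
products are needed.
\end{Rem}

\section{An algorithm for the mean times a vector}\label{sec:mean}

Let $(A,B)$ be admissible and set $C=B-A$, so that
$0\le C\le(\gamma-1)A\le\kappa\gamma I$. One query gives both $Au$ and $Cu$.
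By the theorem of Kubo and Ando \cite{ka}, each of their operator means has the form
\begin{equation}\label{eq:ka}
  G=\int_{[0,1]}\bigl(tA^{-1}+(1-t)B^{-1}\bigr)^{-1}d\mu(t)
   =A\Bigl(\int_{[0,1]}(A+tC)^{-1}d\mu(t)\Bigr)B
\end{equation}
for a probability measure $\mu$. The weighted geometric means and the logarithmic mean
are of this type, and $G=A\#B$ corresponds to $d\mu=dt/(\pi\sqrt{t(1-t)})$
(see \cite{ian}). Notice that $I\le A\le G\le B\le\kappa\gamma I$.

We discretize \eqref{eq:ka} by a composite Gaussian rule. Let
$J=\lceil\log_4\gamma\rceil$ and split $[0,1]$ into the intervals
$\mathcal I_j=(4^{-j-1},4^{-j}]$, for $0\le j<J$, and $\mathcal I_J=[0,4^{-J}]$.
On each of them we replace $\mu$ by its Gaussian rule with $k$ nodes, or leave it
unchanged if it is supported on at most $k$ points. We call the nodes coming from
$\mathcal I_j$ the $j$th \emph{group}. Let $t_i$ be all the nodes and $w_i$ their
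weights, which are positive and sum to one.

\begin{lemma}\label{lem:quad}
For every admissible pair,
\[
  \Bigl\|\int(A+tC)^{-1}d\mu(t)-\sum_iw_i(A+t_iC)^{-1}\Bigr\|\le6\cdot9^{-k}.
\]
\end{lemma}
\begin{proof}
Diagonalizing $A^{-1/2}CA^{-1/2}$ and using $\|A^{-1}\|\le1$, we reduce the claim
to the scalar integrand $\varphi(t)=1/(1+t\la)$ with $0\le\la\le\gamma-1$. On each
interval $1+t\la$ varies by a factor of at most $4$. Hence the Chebyshev residual
polynomial gives an approximation of $\varphi$ of degree at most $2k-1$ with
relative error at most $\eta=2\cdot9^{-k}$. The rule is exact on this polynomial.
Thus the integral $F\le1$ and its approximation $\widetilde F$ satisfy
$|F-\widetilde F|\le\eta(F+\widetilde F)$, whence
$|F-\widetilde F|\le2\eta/(1-\eta)\le3\eta$.
\end{proof}

For $t_i>0$ we have $(A+t_iC)^{-1}=\sigma_i(C+\sigma_iA)^{-1}$ with
$\sigma_i=1/t_i$, so that Algorithm 2.1 can be used with $\beta=\kappa\gamma$.
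Large shifts would slow down the small ones through the sum in $\nu$, and for this
reason only the first few groups are treated together.

\bigskip
\noindent\textbf{Algorithm 3.1 (Mean times a vector).}
Given an admissible pair, $v$, $\eps\in(0,1)$ and $\delta\in(0,1]$. Set
$L_1=\log(6\kappa^2\gamma/\eps)$, $k=\lceil L_1\rceil$ and
$J_0=\lceil\log_2(4/\delta)\rceil$.
\begin{enumerate}
\item Compute $b=Bv$.
\item Approximate each $(A+t_iC)^{-1}b$ by a vector $u_i$, with error at most
$3e^{-L_1}\|b\|$, using
 \begin{enumerate}
 \item one run of Algorithm 2.1 with parameter $\delta$ for all the groups with
 $j<\min\{J_0,J\}$;
 \item one run with parameter $1$ for each group with $J_0\le j<J$;
 \item the Chebyshev iteration for each node of the group $J$.
 \end{enumerate}
\item Return $y=A\sum_iw_iu_i$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $G$ be any Kubo--Ando mean of an admissible pair, $\eps\in(0,1)$ and
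$\delta\in(0,1]$. Algorithm 3.1 returns $y$ with $\|y-Gv\|\le\eps\|Gv\|$ after at
most
\[
  \bigl(\tfrac12+\delta\bigr)\sqrt{\kappa\gamma}\,L_1
  +O\bigl(\sqrt\kappa\,(\delta^{-3}+\log\gamma)\,L_1^2\bigr)
\]
queries, where $L_1=\log(6\kappa^2\gamma/\eps)$.
\end{theorem}
\begin{proof}
Since $6\cdot9^{-k}\le3e^{-L_1}$, Lemma \ref{lem:quad} gives
\[
  \|y-Gv\|\le6e^{-L_1}\|A\|\,\|B\|\,\|v\|\le\eps\|v\|\le\eps\|Gv\| .
\]
By Theorem \ref{thm:shift}, a run whose shifts are at least $\sigma$ reaches the
accuracy of step 2 in $\lceil\nu L_1/(2\sqrt\sigma)\rceil$ queries. The shifts of
the $j$th group, for $j<J$, satisfy $2^j\le\sqrt{\sigma_i}\le2^{j+1}$.

In the run (a) we have $\sigma_i\ge1$ and
$\sum\sqrt{\sigma_i}\le2^{J_0+1}k\le16k/\delta$, so it takes at most
\[
  \bigl(\tfrac12+\tfrac\delta4\bigr)\sqrt{\kappa\gamma}\,L_1
  +O(\delta^{-3}\sqrt\kappa\,L_1^2)
\]
queries. The run (b) for the $j$th group takes at most
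$2^{-j-1}\sqrt{2\kappa\gamma}\,L_1+O(\sqrt\kappa\,L_1^2)$ queries. The sum over
$J_0\le j<J$ is at most
$\frac\delta2\sqrt{\kappa\gamma}\,L_1+O(\sqrt\kappa\,L_1^2\log\gamma)$.
In (c) there are at most $k$ matrices, with eigenvalues in $[1,2\kappa]$, and
they require $O(\sqrt\kappa\,L_1^2)$ queries in all. Steps 1 and 3 take one query
each.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $G=A\#B$. The first term of \eqref{eq:main} is already needed for
commuting matrices, while the second comes from noncommuting blocks of size three.

\subsection{Reduction to Krylov methods}

We say that $y$ is \emph{reachable in $q$ steps} from $v$ if there are vectors
$u_1,\ldots,u_{q+1}=y$ with
\begin{equation}\label{eq:reach}
  u_i\in\operatorname{span}\{v,\ Au_j,\ Bu_j\ :\ j<i\},\qquad i=1,\ldots,q+1 .
\end{equation}
The coefficients may depend on $A$, $B$ and $v$ in any way.

\begin{lemma}\label{lem:krylov}
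Let $q=Q(\kappa,\gamma,\eps)$. For every admissible pair and every $v$ there is a
vector $y$, reachable in $q$ steps, such that
$\|y-Gv\|\le\sqrt2\,\eps\kappa\gamma\|v\|$.
\end{lemma}
\begin{proof}
Let $n$ be the size of the pair. Identify $\C^{nm}$ with the $n\times m$ matrices,
let $\widehat A,\widehat B$ act on them as left multiplication by $A,B$, and set
$\widehat v=[v\ 0\,\cdots\,0]$. Let $U$ be a Haar distributed unitary matrix of
size $nm$, and run an optimal algorithm on the admissible input
$U\widehat AU^*$, $U\widehat BU^*$, $U\widehat v$. We may assume that it makes
exactly $q$ queries. Write them as $U\widehat u_1,\ldots,U\widehat u_q$ and the
output as $U\widehat u_{q+1}$, and let $\mathcal V_i$ be the span of $\widehat v$
and of $\widehat u_j,\widehat A\widehat u_j,\widehat B\widehat u_j$, for $j\le i$.

Condition on the random choices of the algorithm, on
$\widehat u_1,\ldots,\widehat u_i$ and on the restriction of $U$ to
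$\mathcal V_i$. These data determine $U\widehat u_{i+1}$. Given them, $U$ is
uniformly distributed among the unitary matrices with that restriction. This
follows by induction, since the data are obtained by revealing, one at a time,
the image or the preimage under $U$ of a vector determined by the earlier data.
Hence the component of $\widehat u_{i+1}$ orthogonal to $\mathcal V_i$ is
either zero or has a uniformly distributed direction in $\mathcal V_i^\perp$.
Give this direction an independent length, distributed as that of a standard
Gaussian vector of $\mathcal V_i^\perp$, and add an independent standard Gaussian
vector of $\mathcal V_i$. We obtain a standard Gaussian vector $\xi_{i+1}$ of
$\C^{nm}$, independent of the past, such that
$\widehat u_{i+1}\in\mathcal V_i+\operatorname{span}\{\xi_{i+1}\}$. If the
component is zero, we just draw a fresh $\xi_{i+1}$.

It follows by induction that
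$\widehat u_i=[u_i\ 0\,\cdots\,0]+\sum_{j\le i}T_{ij}\xi_j$, where the $T_{ij}$
are $n\times n$ matrices and the $u_i$ satisfy \eqref{eq:reach}. Stack
$\xi_1,\ldots,\xi_{q+1}$ into a $(q+1)n\times m$ matrix $[\xi\ \ \Xi]$, with first
column $\xi$. For $y=u_{q+1}$ and a suitable matrix $T$, the square of the error
of the algorithm is
\[
  \|y-Gv+T\xi\|^2+\|T\Xi\|_F^2 .
\]
By the law of large numbers, for large $m$ we have $\Xi\Xi^*\ge\xi\xi^*$ with
probability greater than $1/2$, and then $\|T\xi\|\le\|T\Xi\|_F$ for every $T$.
With positive probability this happens and the algorithm succeeds, in which case
$\|y-Gv\|\le\sqrt2\,\eps\|Gv\|\le\sqrt2\,\eps\kappa\gamma\|v\|$.
\end{proof}

\subsection{Commuting matrices}

\begin{Prop}\label{prop:comm}
There is an absolute constant $c_1$ such that, for $\kappa,\gamma\ge2$ and $L\ge1$,
\[
  Q(\kappa,\gamma,\eps)\ge
  \tfrac12(\sqrt{\kappa\gamma}-1)\bigl(L-c_1\log(\kappa\gamma L)\bigr)-2 .
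\]
\end{Prop}
\begin{proof}
Let $K=\kappa\gamma$ and $q=Q(\kappa,\gamma,\eps)$. We may assume $q\le\sqrt K L$.
Set $a(b)=1+(\kappa-1)(b-1)/(K-1)$. If $I\le B\le KI$, then $(a(B),B)$ is
admissible, as one checks at $b=1$ and $b=K$. Its geometric mean is $f(B)$, where
$f(b)=\sqrt{b\,a(b)}$. Let $-t_1<-1$ be the zero of $a$. Cauchy's formula around
the cut $[-t_1,0]$ shows that $f$ differs by an affine function from
\[
  -\frac1\pi\int_0^{t_1}\frac{\sqrt{t\,a(-t)}}{b+t}\,dt .
\]
For $d\ge1$, the $d$th Chebyshev coefficient of $1/(b+t)$ on $[1,K]$ is
\[
  \frac{2(-1)^d\rho(t)^{-d}}{\sqrt{(1+t)(K+t)}},\qquad
  \rho(t)=\frac{\sqrt{K+t}+\sqrt{1+t}}{\sqrt{K+t}-\sqrt{1+t}},
\]
and its sign does not depend on $t$. We have $0\le(\log\rho)'\le1$, and
$a(-t)\ge1-(1+t)/\gamma\ge1/4$ for $0\le t\le1/2$. Taking $d=q+2$ and
integrating only over $[0,1/(2d)]$, we find that the $d$th Chebyshev coefficient
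of $f$ satisfies
\begin{equation}\label{eq:cheb}
  |f_d|=\Omega\bigl(d^{-3/2}K^{-1/2}\rho(0)^{-d}\bigr).
\end{equation}

Let $B$ be diagonal, with the $n>d$ Chebyshev nodes of $[1,K]$ as entries, and let
$v=n^{-1/2}(1,\ldots,1)^T$. A vector reachable in $q$ steps is $P(B)v$ with
$\deg P\le q$. It is orthogonal to $T_d(B)v$, where $T_d$ is the Chebyshev
polynomial of $[1,K]$. Since $\|T_d(B)v\|\le1$, Lemma \ref{lem:krylov} gives
$|v^*T_d(B)f(B)v|\le\sqrt2\,\eps K$, and the left-hand side tends to $|f_d|/2$ as
$n\to\infty$. By \eqref{eq:cheb}, $d\log\rho(0)\ge L-O(\log(KL))$. The claim
follows from $\log\rho(0)\le2/(\sqrt K-1)$.
\end{proof}

\subsection{Noncommuting matrices}

The idea of the next proof is that an accurate algorithm implicitly approximates
$H/a$ for $a\in[1,\kappa]$, where $H$ is a Cauchy-like matrix whose numerical rank has order
$L\log\gamma$. Taking a determinant shows that each unit of rank has to be paid
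for separately.

\begin{Prop}\label{prop:noncomm}
There is an absolute constant $c_0$ such that
$Q(\kappa,\gamma,\eps)=\Omega(\sqrt\kappa\,L^2\log\gamma)$ for $\kappa,\gamma\ge2$
and $L\ge c_0\log(\kappa\gamma)$.
\end{Prop}
\begin{proof}
Let $q=Q(\kappa,\gamma,\eps)$. We may assume $q\le\sqrt\kappa\,L^2\log\gamma$. Set
\[
  k=\Bigl\lceil\frac{L\log\gamma}{100}\Bigr\rceil,\qquad
  \la_i=\gamma^{i/(2k)}\quad(i=1,\ldots,k),\qquad
  \theta_0=\eps^{1/3},\qquad d=q+2 .
\]
We denote by $\Pi$ a factor of the form $(\kappa\gamma L)^{O(1)}$, which may
change from line to line.

\emph{The blocks.} For $1\le i,j\le k$, $a\in[1,\kappa]$ and
$\theta\in[0,\theta_0]$, consider
\begin{equation}\label{eq:block}
  A=\diag(1,a,1),\qquad
  C=(1-\theta)\diag(\la_j^2-1,\,0,\,\la_i^2-1)
  +\frac\theta4\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix}.
\end{equation}
Since $0\le C\le(\gamma-1)I$, the pair $(A,A+C)$ is admissible. From \eqref{eq:ka}
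and the identity
\begin{equation}\label{eq:ident}
  A(A+tC)^{-1}(A+C)=\frac1t\,A-\frac{1-t}t\,A(A+tC)^{-1}A
\end{equation}
we get, by Cramer's rule, that the $(3,1)$ entry of its geometric mean is
\[
  G_{31}=-\frac{\theta^2}{16}\int_0^1\frac{t(1-t)}{\det(A+tC)}\,d\mu(t).
\]
The determinant is at least $1$ and its derivative in $\theta$ is bounded by $\Pi$.
Therefore
\begin{equation}\label{eq:G31}
  |16\,a\,G_{31}+\theta^2H_{ij}|\le\Pi\theta^3\le\Pi\eps,
\end{equation}
where
\[
  H_{ij}=\int_0^1\frac{t(1-t)\,d\mu(t)}{(1+t(\la_i^2-1))(1+t(\la_j^2-1))}
  =\frac1{(\la_i+1)(\la_i+\la_j)(\la_j+1)} .
\]
The last equality holds because, by the scalar case of \eqref{eq:ident}, the
integral is minus the second divided difference of the square root at
$\la_i^2,1,\la_j^2$.

Let $\Delta=(\log\gamma)/(2k)$. Cauchy's determinant formula and the bound
\[
  -\sum_{l\ge1}\log\tanh\frac{l\Delta}2\le
  -\frac1\Delta\int_0^\infty\log\tanh\frac s2\,ds=\frac{\pi^2}{4\Delta}
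\]
give
\begin{equation}\label{eq:detH}
  \det H=\prod_{i}\frac1{2\la_i(\la_i+1)^2}\prod_{i<j}\tanh^2\frac{(j-i)\Delta}2
  \ge(8\gamma^{3/2})^{-k}\exp\Bigl(-\frac{\pi^2k^2}{\log\gamma}\Bigr).
\end{equation}

\emph{The input.} Take the direct sum of the blocks \eqref{eq:block} over all $i,j$
and all $(a,\theta)$ in a grid of $[1,\kappa]\times[0,\theta_0]$ with $2d^2+1$
equally spaced points on each side. Let $v$ be equal to $(1,0,0)^T$ in every
block, so that $\|v\|\le\Pi$, and let $y$ be given by Lemma \ref{lem:krylov}.
Writing \eqref{eq:reach} as a block triangular system, we have
\[
  y=P(A,C)v,\qquad
  P(A,C)=(\ell^T\otimes I)(I-M\otimes A-M'\otimes C)^{-1}(r\otimes I),
\]
where $\ell,r\in\C^{q+1}$ and $M,M'$ are strictly lower triangular of size $q+1$.
Thus $P$ is a polynomial of degree at most $q$ in two noncommuting variables, and
it is the same for all the blocks.

Let $P_{ij}(a,\theta)$ be the $(3,1)$ entry of $P$ at the block \eqref{eq:block}.
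At the grid points $|P_{ij}-G_{31}|\le\Pi\eps$. By \eqref{eq:G31}, the polynomial
$16aP_{ij}(a,\theta)+\theta^2H_{ij}$, of degree at most $d$ in each variable, is
bounded by $\Pi\eps$ on the grid, and hence on the whole rectangle. Let
$Z_{ij}(a)$ be its coefficient of $\theta^2$. Two applications of Markov's
inequality give
\begin{equation}\label{eq:Zsmall}
  |Z_{ij}(a)|\le\Pi\eps/\theta_0^2=\Pi\eps^{1/3},\qquad 1\le a\le\kappa .
\end{equation}

\emph{The determinant.} After a permutation, $I-M\otimes A-M'\otimes C$ is a
$3\times3$ block tridiagonal matrix. Its off-diagonal blocks are $-\theta M'/4$,
and at $\theta=0$ its diagonal blocks are $D_j$, $I-aM$ and $D_i$, where
$D_i=I-M-(\la_i^2-1)M'$. Hence
\[
  16P_{ij}(a,\theta)=\theta^2\,\ell^TD_i^{-1}M'\,(I-aM)^{-1}\,M'D_j^{-1}r
  +\text{terms of higher order in }\theta .
\]
It follows that $Z(a)=H+a\Lambda(I-aM)^{-1}R$, where $\Lambda$ has rows
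$\ell^TD_i^{-1}M'$ and $R$ has columns $M'D_j^{-1}r$. Since $\det(I-aM)=1$,
\[
  \det Z(a)=\det\begin{bmatrix}I-aM&R\\-a\Lambda&H\end{bmatrix}.
\]
This is a polynomial of degree at most $q+1$, because $a$ appears only in the
first $q+1$ columns. It equals $\det H$ at $a=0$, and by \eqref{eq:Zsmall} it is
bounded by $(k\Pi\eps^{1/3})^k$ on $[1,\kappa]$. From \eqref{eq:bern} and
\eqref{eq:detH} we get
\[
  \frac{2(q+1)}{\sqrt\kappa-1}\ge(q+1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}
  \ge k\Bigl(\frac L3-\frac{\pi^2k}{\log\gamma}-O(\log(\kappa\gamma L))\Bigr).
\]
Since $\pi^2k/\log\gamma\le L/10+15$, the right-hand side is at least $kL/5$ if
$c_0$ is large enough, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $L\ge c_0\log(\kappa\gamma)$ with $c_0$ large. Then $L_1=O(L)$, and Theorem
\ref{thm:upper} with $\delta=1$ gives the upper bound in \eqref{eq:main}.
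Propositions \ref{prop:comm} and \ref{prop:noncomm} bound $Q$ from below by a
constant multiple of each of the two terms.

Under the assumptions for \eqref{eq:sharp}, both $L$ and $\gamma$ tend to infinity
and $L_1=(1+o(1))L$. Theorem \ref{thm:upper} gives
$Q\le(\frac12+\delta+o(1))\sqrt{\kappa\gamma}\,L$ for every fixed $\delta\in(0,1]$,
while Proposition \ref{prop:comm} gives
$Q\ge(\frac12-o(1))\sqrt{\kappa\gamma}\,L$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Discrete interpolation norms}

Let $A$ and $B$ be the mass and stiffness matrices of the Dirichlet Laplacian on a
fixed domain, for finite elements of fixed degree on a quasi-uniform family of
meshes of width $\mathsf h$. The norms of the interpolation spaces are given by
the weighted geometric means $A(A^{-1}B)^s$, with $0<s<1$ \cite{al}. Here
$\kappa$ is bounded and $\gamma$ has order $\mathsf h^{-2}$. If $\eps$ is a fixed
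power of $\mathsf h$, then Theorem \ref{thm:upper} applies any of these matrices to
a vector with a number of products of order
$\mathsf h^{-1}\log\mathsf h^{-1}$. This is the order obtained with a lumped
mass matrix, while the standard bound for the consistent one has order
$\mathsf h^{-1}\log^2\mathsf h^{-1}$. The comparison concerns methods based on
products only, with no preconditioner for $B$.

\subsection{Repeated poles and the exponential}

When all the shifts coincide, the recurrence yields the powers of
$(C+\sigma A)^{-1}A$, which are normally computed by one solve after another.

\begin{Prop}\label{prop:pole}
Let $A,C$ satisfy \eqref{eq:AC} and let $r(\la)=P(\la)/(\la+\sigma)^k$, where
$\sigma>0$, $\deg P<k$ and $|r|\le1$ on $[0,\infty)$. For $\eps\in(0,1)$, the
vector $r(A^{-1}C)A^{-1}v$ can be computed with error at most $\eps\|v\|$ by
$O\bigl((k+L)(\sqrt{\beta/\sigma}+k\sqrt\kappa)\bigr)$ products with $A$ and $C$.
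\end{Prop}
\begin{proof}
Use the construction of Section \ref{sec:shift} with $\delta=1$ and
$\sigma_1=\cdots=\sigma_k=\sigma$. Let $\mathcal D$ be the disc $|p-p_1|\le p_1/2$
and set
\[
  s(p)=\frac{p\,\alpha(p)}\tau=\sigma\zeta(p)^2,\qquad
  \zeta(p)=\frac{p\,(1+p_1)}{p_1(1+p)} .
\]
On $\mathcal D$ we have $|\arg\zeta|\le\pi/6$, so $s$ is injective and has
positive real part. On $\partial\mathcal D$ we have
$|\zeta-1|=1/(2|1+p|)\ge2/5$, and hence $|s-\sigma|\ge2\sigma/5$.

Since $Y=\chi\cdot(C+sA)+SgI$, the difference $\chi Y^{-1}-(C+sA)^{-1}$ is analytic
on $\mathcal D$ and vanishes to order $k$ at $p_1$. The only possible pole of $r(-s(p))$ in
$\mathcal D$ is $p_1$, with order at most $k$. By Cauchy's formula,
\[
\begin{split}
  r(A^{-1}C)A^{-1}v&=-\frac1{2\pi\iu}\oint_{\partial\mathcal D}
  r(-s)\,(C+sA)^{-1}v\,s'\,dp\\
  &=-\frac1{2\pi\iu}\oint_{\partial\mathcal D}r(-s)\,\chi\,Y^{-1}v\,s'\,dp .
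\end{split}
\]
Replacing $Y^{-1}v$ by $\sum_{j\le N}x_jz^j$ gives a linear combination of
$x_0,\ldots,x_N$, whose error we now estimate.

The function $r$ is a polynomial of degree at most $k$ in $\sigma/(\la+\sigma)$,
bounded by one on $[0,1]$. Thus $|r(-s)|\le e^{O(k)}$ on $\partial\mathcal D$.
There we also have $|z|\le1-hp_1/4$, $|\chi|=O(\tau/p_1)$ and $|s'|=O(\sigma/p_1)$.
Using $\|x_j\|\le3h\|v\|$ and $\tau\sigma\le2p_1^2$, we find that the error is at
most $\exp(O(k)-Nhp_1/4)\|v\|$. Finally,
$1/(hp_1)=O(\sqrt{\beta/\sigma}+k\sqrt\kappa)$ by \eqref{eq:rate}.
\end{proof}

\begin{Cor}\label{cor:exp}
Let $I\le A\le\kappa I$, $0\le C\le\beta I$, $\eps\in(0,1)$ and
$L_2=\log(2\kappa/\eps)$. The vector $\exp(-A^{-1}C)v$ can be computed with error
at most $\eps\|v\|$ by $O(\sqrt{\beta L_2}+\sqrt\kappa\,L_2^2)$ products with $A$
and $C$.
\end{Cor}
\begin{proof}
Saff, Sch\"onhage and Varga \cite{ssv} proved that there are functions
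$r_k(\la)=P_k(\la)/(\la+k)^k$, with $\deg P_k<k$, which converge geometrically to
$e^{-\la}$ in the uniform norm on $[0,\infty)$. Choose $k=\Theta(L_2)$ so that the
uniform error is at most $\eps/(2\sqrt\kappa)$. Then
$\|r_k(A^{-1}C)-\exp(-A^{-1}C)\|\le\eps/2$. Apply Proposition \ref{prop:pole} to
$r_k/2$ and to the vector $Av$, with $\sigma=k$ and tolerance $\eps/(4\kappa)$.
\end{proof}

For $\beta\ge L$, the least degree of a polynomial that approximates $e^{-\la}$
on $[0,\beta]$ with a small error $\eps$ has order $\sqrt{\beta L}$ \cite{aa}. Hence,
for bounded $\kappa$ and $\beta\ge L^3$, the discretized heat equation
$A\dot x+Cx=0$ can be integrated up to time $1$ with a number of products of
the same order as that of the best polynomial method for $A=I$.

\section{Conclusions}\label{sec:concl}

We have shown that the positively shifted systems of a semidefinite pencil can
share a single explicit recurrence. The price of each additional shift is
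governed by the condition number of the matrix which multiplies the shift, and
not by that of the other one. Together with a quadrature formula, this gives an
algorithm for $(A\#B)v$ whose number of products has the optimal order in
$\kappa$, $\gamma$ and $\eps$ at once, as soon as
$\eps\le(\kappa\gamma)^{-c_0}$, and has the optimal leading constant in the range
of \eqref{eq:sharp}.

The analysis counts products and assumes exact arithmetic. The vector updates of
Remark \ref{rem:work} are not negligible for very sparse matrices, the constant
$37/\delta^2$ has not been optimized, and we have not tested the algorithms
numerically. With the present constants a gain should be expected only for very
ill-conditioned pencils.

Three questions remain open. The first is the order of $Q$ when
$\eps>(\kappa\gamma)^{-c_0}$, where Theorem \ref{thm:upper} holds but we have no
matching lower bound. The second is the best choice of the scalar functions in
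\eqref{eq:Y}, which is an interpolation problem for positive real functions. The
third is whether Algorithm 2.1 has an adaptive version which needs no spectral
bounds, as the conjugate gradient method is for the Chebyshev iteration.

\begin{thebibliography}{99}

\bibitem{aa} A. Aggarwal and J. Alman, Optimal-degree polynomial approximations for
exponentials and Gaussian kernel density estimation, in \emph{37th Computational
Complexity Conference}, 2022.

\bibitem{al} M. Arioli and D. Loghin, Discrete interpolation norms with
applications, \emph{SIAM J. Numer. Anal.}, 47 (2009), 2924--2951.

\bibitem{survey} K. Bergermann, M. Fasi, S. Gaudreault, X. Liu, K. Lund, S. Pozza
and M. Schweitzer, Computing the action of matrix functions, arXiv:2612.30958, 2026.

\bibitem{be} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Springer, New York, 1995.

\bibitem{bru} O. Brune, Synthesis of a finite two-terminal network whose
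driving-point impedance is a prescribed function of frequency, \emph{J. Math. and
Phys.}, 10 (1931), 191--236.

\bibitem{cp} R. Car and M. Parrinello, Unified approach for molecular dynamics and
density-functional theory, \emph{Phys. Rev. Lett.}, 55 (1985), 2471--2474.

\bibitem{cas} J. Castellini, Krylov iterative methods for the geometric mean of two
matrices times a vector, arXiv:1903.01189.

\bibitem{cemmu} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and
J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query
lower bounds for log-concave sampling, \emph{J. ACM}, 71 (2024).

\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector
complexity of $Ax=b$, arXiv:2602.04842, 2026.

\bibitem{fi} M. Fasi and B. Iannazzo, Computing the weighted geometric mean of two
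large-scale matrices and its inverse times a vector, \emph{SIAM J. Matrix Anal.
Appl.}, 39 (2018), 178--203.

\bibitem{fra} S. P. Frankel, Convergence rates of iterative treatments of partial
differential equations, \emph{Math. Tables Aids Comput.}, 4 (1950), 65--75.

\bibitem{hht} N. Hale, N. J. Higham and L. N. Trefethen, Computing $A^\alpha$,
$\log(A)$, and related matrix functions by contour integrals, \emph{SIAM J. Numer.
Anal.}, 46 (2008), 2505--2523.

\bibitem{ian} B. Iannazzo, The geometric mean of two matrices from a computational
viewpoint, \emph{Numer. Linear Algebra Appl.}, 23 (2016), 208--229; arXiv:1201.0101.

\bibitem{jeg} B. Jegerlehner, Krylov space solvers for shifted linear systems,
arXiv:hep-lat/9612014, 1996.

\bibitem{ka} F. Kubo and T. Ando, Means of positive linear operators, \emph{Math.
Ann.}, 246 (1980), 205--224.

\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method
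Efficiency in Optimization}, Wiley, New York, 1983.

\bibitem{ssv} E. B. Saff, A. Sch\"onhage and R. S. Varga, Geometric convergence to
$e^{-z}$ by rational functions with real poles, \emph{Numer. Math.}, 25 (1976),
307--322.

\bibitem{sbk} A. K. Saibaba, T. Bakhos and P. K. Kitanidis, A flexible Krylov solver
for shifted systems with application to oscillatory hydraulic tomography,
\emph{SIAM J. Sci. Comput.}, 35 (2013), A3001--A3023.

\bibitem{shzf} T. Sogabe, T. Hoshi, S.-L. Zhang and T. Fujiwara, Solution of
generalized shifted linear systems with complex symmetric matrices, \emph{J.
Comput. Phys.}, 231 (2012), 5669--5684.

\end{thebibliography}

\end{document}
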